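# Unconditional quantile treatment effects with unbounded covariates: when is the $\sqrt n$ rate attainable?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Unconditional quantile treatment effects (QTE) are usually expected to be estimable at the $\sqrt n$ rate once the regression functions are smooth and the efficiency bound is finite. We show that this can fail for unbounded covariates, and we determine the best rate exponent for *every* covariate distribution.

We study the QTE for compliers with a binary instrument and $k$ covariates, under standard conditions on the quantiles. The log-odds of the instrument propensity score $p$ and the outcome regressions are uniformly Hölder on $\mathbb R^k$, with exponents summing to more than $k/2$. Let $\nu(x)$ be the integral of $p(1-p)\,dF_X$ over the unit lattice cube containing $x$. Let $\vartheta$ be the supremum of the $a\le1$ with $E\,\nu(X)^{-a}<\infty$. The minimax exponent is $\min(1/2,\vartheta)$, whether or not $F_X$ is known, and no additional smoothness improves it.

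One estimator, which uses no smoothness or tail parameters, attains this exponent at every design. It is efficient if $E\,\nu(X)^{-1/2}<\infty$, and it yields conservative confidence intervals without tail conditions. Over the class in which $|X|$ and $1/\{p(X)(1-p(X))\}$ have tails of order $q$ and $\gamma$, uniform $\sqrt n$ estimation is possible if and only if $k/q+1/\gamma\le1$. Under strict overlap the exact minimax rate over this class is $n^{-1/2}+(n\log n)^{-q/(q+k)}$.

Keywords: Quantile treatment effects, instrumental variables, minimax rates, heavy tails, limited overlap

JEL classification: C13, C14

## 1 Introduction

Quantile treatment effects describe how a policy changes a distribution. For endogenous treatments, Abadie, Angrist and Imbens (2002) estimate them for compliers, conditional on covariates $X$. Frölich and Melly (2007, henceforth FM) integrate the covariates out. Their main statistical argument is that the resulting *unconditional* QTE can be estimated nonparametrically at the $\sqrt n$ rate, while the conditional QTE cannot. In this paper we ask for which distributions of the covariates and the instrument this is true.

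The question comes from the Monte Carlo study that FM plan. They propose to compare three $\chi^2$ covariates with three Cauchy covariates, and to vary the mass of the propensity score $p(X)$ near zero and one. The aim is to learn which features of a design determine the estimation error.

Two obstacles to $\sqrt n$ estimation are well understood. The first is limited overlap, which can make the efficiency bound infinite (Khan and Tamer 2010; for quantiles see Avella-Medina, Davis and Samorodnitsky 2025). The second is lack of smoothness (Ritov and Bickel 1990; Robins and Ritov 1997). For $k$ covariates on a compact set, the threshold for the sum of the Hölder exponents of the propensity score and the regression is $k/2$ (Robins, Tchetgen Tchetgen, Li and van der Vaart 2009; Liu, Mukherjee, Newey and Robins 2017).

We show that there is a third obstacle and measure its size. Suppose that $X$ has a density $f_X$ that varies by a bounded factor on unit cubes. The efficiency bound is finite if the first of the following integrals converges:

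$$\int\frac{f_X(x)}{p(x)(1-p(x))}\,dx,\qquad\qquad\int\sqrt{\frac{f_X(x)}{p(x)(1-p(x))}}\,dx .$$

Under uniform smoothness above the threshold $k/2$, and apart from boundary cases, the second integral decides whether the bound can be attained. Our general result needs no density and gives the best exponent at every design.

As an example, take ten covariates with a *known* multivariate $t_5$ distribution. Let $p$ lie between 0.49 and 0.51, and let $p$ and all regression functions have bounded derivatives of every order. The efficiency bound is finite. Yet for every estimator and every $a>1/3$ there is one such distribution, not changing with $n$, at which the estimator fails to converge at the rate $n^{-a}$.

Section 2 presents the model and the estimator, and relates them to earlier work. Section 3 contains the main results. Section 4 applies them to the designs of FM. All proofs are in the appendix.

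## 2 Nonparametric quantile treatment effects with unbounded covariates

### 2.1 The model

We observe $n\ge3$ independent copies of $(Y,D,Z,X)$. The treatment $D$ and the instrument $Z$ are binary, and $X\in\mathbb R^k$ has an arbitrary distribution $\mu$. Let $Y^0,Y^1$ be the potential outcomes, so that $Y=Y^D$, and let $\mathcal T$ be the compliance type of Imbens and Angrist (1994). Write $p(x)=p_1(x)=\Pr(Z=1|X=x)$ and $p_0=1-p$. We keep the identifying assumption of FM.

**Assumption 1:**

i) The share $P_c$ of compliers is positive.

ii) There are no defiers.

iii) $(Y^d,\mathcal T)\perp\!\!\!\perp Z\mid X$ for $d=0,1$.

iv) $0<p(X)<1$.

Fix $\tau\in(0,1)$. Let $F_d$ be the distribution function of $Y^d$ among compliers and $Q_d$ its $\tau$ quantile. The parameter of interest is $\Delta=Q_1-Q_0$. For a bounded variable $S$ put $\psi_z(S)=\int E[S|X=x,Z=z]\,d\mu(x)$. Theorem 1 of FM gives

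$$G_d(y):=(2d-1)\{\psi_1(S_{d,y})-\psi_0(S_{d,y})\}=P_c\{F_d(y)-\tau\},\tag{1}$$

where $S_{d,y}=1(D=d)\{1(Y\le y)-\tau\}$.

Partition $\mathbb R^k$ into the cubes $B=x_B+[0,1)^k$, $x_B\in\mathbb Z^k$. Let $\|\cdot\|_{\alpha,B}$ be the usual Hölder norm of order $\alpha$ on the closure of $B$. Let $\ell=\log\{p/(1-p)\}$.

**Assumption 2:** For some $\alpha,\beta>0$ with $\alpha+\beta>k/2$, and for all cubes $B$:

i) $|\ell(0)|\le M$ and $\|\ell-\ell(x_B)\|_{\alpha,B}\le M$.

ii) $\|\Pr(Y\le y,D=d\,|\,X=\cdot\,,Z=z)\|_{\beta,B}\le M$ for all $y\le\infty$, $d$ and $z$.

Part i) allows $p(x)$ to approach zero or one as $|x|\to\infty$, as in a logit model. It excludes log-odds that grow faster than linearly, and propensity scores that vanish at a finite point.

**Assumption 3:** $P_c\ge1/M$. For $d=0,1$, we have $Q_d\in[0,1]$ and $|F_d(y)-\tau|\ge|y-Q_d|/M$ for all $y\in[0,1]$.

The interval $[0,1]$ stands for any known bounded interval containing the quantiles. The outcome itself may be unbounded.

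Let $\mathcal P$ be the set of distributions satisfying Assumptions 1 to 3, with $M\ge2$. For $\mathcal Q\subset\mathcal P$ define the minimax risk

$$\mathcal R_n(\mathcal Q)=\inf_{\tilde\Delta}\sup_{P\in\mathcal Q}E_P|\tilde\Delta-\Delta|.$$

The symbols $\lesssim$ and $\asymp$, and the constants $c,C$, depend only on the constants of the class in question.

### 2.2 The local support index

We call $(\mu,p)$ the *design*. Define

$$\nu(B)=\int_Bp(1-p)\,d\mu,$$

and write $\nu(x)=\nu(B)$ for $x\in B$. Under Assumption 2, $n\nu(x)$ has the order of the expected number of observations from the rarer instrument arm in the cube of $x$. The *local support index* of the design is

$$\vartheta=\sup\{a\in[0,1]:E\,\nu(X)^{-a}<\infty\}.$$

If $X$ is bounded, then $\vartheta=1$. In the setting of the introduction, $E\,\nu(X)^{-1/2}$ is finite exactly when the second integral converges.

We also use the following quantity and its sample counterpart:

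$$r_n=E\big[(1+n\nu(X))^{-1/2}\big],\qquad\hat r_n=\frac1n\sum_{i=1}^n(1+N_i)^{-1/2}.$$

Here $N_i$ is the number of observations that lie in the cube of $X_i$ and have the opposite value of the instrument. Clearly

$$(1+n)^{-1/2}\le r_n\le n^{-a}E\,\nu(X)^{-a}\qquad\text{for }0\le a\le1/2.\tag{2}$$

### 2.3 QTE matching estimator

We estimate (1) by imputation, with a recursive regression that remains stable in almost empty cubes. Let $u_j(x)$ be the vector of monomials of degree at most $k$ in the fractional part of $2^jx$, divided by the square root of their number. Define

$$K(x,\tilde x)=\sum_{j\ge0}\frac{1(\lfloor2^jx\rfloor=\lfloor2^j\tilde x\rfloor)}{(j+1)(j+2)}\,u_j(x)'u_j(\tilde x).$$

This kernel is positive semidefinite, vanishes across cubes and satisfies $K(x,x)\le1$. For $x\in B$ let the step size be $\eta(x)=\eta_B$, where $\eta_B=1/\log n$ if $|x_B|\le\sqrt{\log n}$ and $\eta_B=1$ otherwise. For given $z$ and $S$, start from $\hat m_0=0$ and set

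$$\hat m_t=\hat m_{t-1}+\eta(X_t)\,1(Z_t=z)\,\{S_t-\hat m_{t-1}(X_t)\}\,K(\cdot,X_t),\qquad\hat\psi_z(S)=\frac1n\sum_{t=1}^n\hat m_{t-1}(X_t).\tag{3}$$

Inserting $\hat\psi_z$ in (1) gives $\hat G_d$. This function need not be monotone, so we define

$$\hat Q_d=\int_0^11\{\hat G_d(y)<0\}\,dy,\qquad\hat\Delta=\hat Q_1-\hat Q_0.$$

The estimator does not use $\alpha$, $\beta$, $M$, $\mu$ or $p$.

### 2.4 Relationship to earlier work

The efficiency bounds are due to Hahn (1998) for means, Firpo (2007) for exogenous QTE, and FM and Frölich and Melly (2013) for compliers. Chen, Hong and Tarozzi (2008) give sufficient conditions, including moment conditions, for efficient estimation with unbounded covariates.

Under strict overlap, our efficiency condition becomes $\sum_B\mu(B)^{1/2}<\infty$. This sum also appears in the Donsker condition for smooth functions on $\mathbb R^k$ (van der Vaart 1994). Tail conditions play a related role in regression (Kohler, Krzyżak and Walk 2009) and in entropy estimation (Berrett, Samworth and Yuan 2019). To our knowledge, neither the necessity of such a condition for treatment effects with smooth nuisance functions nor the exponent $\min(1/2,\vartheta)$ was known. The obstacle differs from roughness of the covariate density (Hou and Li 2026), since it persists when that density is smooth and known.

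The closest lower bounds are those of Zeng, Balakrishnan, Han and Kennedy (2024). They study a discrete covariate with $J$ categories under strict overlap and without smoothness. They obtain the lower bound $J/(n\log n)$, and they show that knowing the category probabilities need not remove the difficulty. Theorem 1 below applies at every fixed design, preserves smoothness and allows overlap to vanish in the tails.

Our lower bounds use moment matching, as theirs do. The Chebyshev constructions behind Theorem 4 follow ideas of Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2019). Recursion (3) is averaged kernel least mean squares (Dieuleveut and Bach 2016), and the proof of (9) below is the argument of Cesa-Bianchi, Long and Warmuth (1996). Least squares imputation is known to have a bias of product form (Newey and Robins 2018; Han and Ding 2026). The formula for $\hat Q_d$ is the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010).

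## 3 Asymptotic properties

We begin with the lower bound. It holds at a single distribution, and so rules out pointwise as well as uniform $\sqrt n$ consistency.

**Theorem 1 (Lower bound at every design)** *Let $(\mu,p^\circ)$ be any design whose log-odds $\ell^\circ$ satisfy Assumption 2 i) and whose index satisfies $\vartheta<1/2$. Let $\vartheta<a<1/2$ and $\varepsilon>0$. For every sequence of estimators $\tilde\Delta_n$, which may depend on $(\mu,p^\circ)$, there is a distribution $P$, not depending on $n$, such that*

$$\limsup_{n\to\infty}P\big(|\tilde\Delta_n-\Delta|\ge n^{-a}\big)\ge1/3$$

*and the following properties hold:*

*i) $X$ has distribution $\mu$, and $\sup_B\|\ell-\ell^\circ\|_{\alpha,B}\le\varepsilon$.*

*ii) Assumptions 1, 2 ii) and 3 hold, and the functions in Assumption 2 ii) have bounded derivatives of every order.*

*iii) If $\ell^\circ$ has bounded derivatives of every positive order, so does $\ell$.*

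To state the positive result, let $S=S_{d,y}$ and $m_z(x)=E[S|X=x,Z=z]$, and define

$$\chi_d(y)=(2d-1)\Big\{m_1(X)-m_0(X)+\frac{Z(S-m_1(X))}{p(X)}-\frac{(1-Z)(S-m_0(X))}{1-p(X)}\Big\}.$$

The efficiency bound for $\Delta$ is (Frölich and Melly 2013)

$$\mathcal V=\frac1{P_c^2}\,Var\Big(\frac{\chi_1(Q_1)}{F_1'(Q_1)}-\frac{\chi_0(Q_0)}{F_0'(Q_0)}\Big).$$

It is finite whenever $E[1/\{p(X)(1-p(X))\}]<\infty$.

**Theorem 2 (Upper bound, efficiency and inference)** *Let $P\in\mathcal P$. No further restriction is placed on the design.*

*a) $E|\hat\Delta-\Delta|\le Cr_n$.*

*b) Suppose that $E\,\nu(X)^{-1/2}<\infty$. Suppose also, for $d=0,1$, that $Q_d\in(0,1)$, that $F_d$ is differentiable at $Q_d$, and that $\Pr(Y=Q_d)=0$. Then $\mathcal V<\infty$ and*

$$\sqrt n(\hat\Delta-\Delta)=-\frac1{P_c\sqrt n}\sum_{i=1}^n\Big(\frac{\chi_{1,i}(Q_1)}{F_1'(Q_1)}-\frac{\chi_{0,i}(Q_0)}{F_0'(Q_0)}\Big)+o_P(1)\ \xrightarrow{d}\ N(0,\mathcal V).$$

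*c) $E\,\hat r_n\le Cr_n$, and $P(|\hat\Delta-\Delta|>t\,\hat r_n)\le C(t^{-1/2}+n^{-1/2})$ for all $t\ge1$.*

By part c), the coverage of $\hat\Delta\pm\hat r_n\log n$ tends to one uniformly over $\mathcal P$. By (2), its expected length is $O(n^{-a})$ for every $a<\min(1/2,\vartheta)$. The loss of precision caused by the tails can thus be read from the sample, by counting potential matches.

**Corollary 3 (Minimax exponent)** *Let $(\mu,p^\circ)$ be any design satisfying Assumption 2 i) with $M-1$ in place of $M$, and let $\vartheta$ be its index. Let $\mathcal N$ consist of all $P\in\mathcal P$ with covariate distribution $\mu$ and $\sup|\ell-\ell^\circ|\le1$. Then*

$$\sup\{a\ge0:\mathcal R_n(\mathcal N)=O(n^{-a})\}=\min(1/2,\vartheta),$$

*and $\hat\Delta$ attains this exponent.*

The exponent does not depend on $\alpha$ and $\beta$. Since $\hat\Delta$ does not use $\mu$, knowledge of $\mu$ does not change the exponent either.

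We next express the result through the usual tail conditions. For $0<q<\infty$ and $0<\gamma\le\infty$, let $\mathcal P(q,\gamma)$ consist of the $P\in\mathcal P$ with

$$\Pr(|X|>r)\le Mr^{-q}\quad\text{and}\quad\Pr\{p(X)(1-p(X))\le v\}\le Mv^\gamma\qquad\text{for all }r,v>0.$$

For $\gamma=\infty$ the second condition means $p(1-p)\ge1/M$.

**Theorem 4 (Moments and overlap)** *Let $M$ be sufficiently large and let $\vartheta^*=(1+k/q+1/\gamma)^{-1}$.*

*a) The maximal risk of $\hat\Delta$ over $\mathcal P(q,\gamma)$ is $O(n^{-\min(1/2,\vartheta^*)})$, and no estimator has a larger exponent. In particular,*

$$\mathcal R_n(\mathcal P(q,\gamma))=O(n^{-1/2})\quad\Longleftrightarrow\quad\frac kq+\frac1\gamma\le1.$$

*b) Under strict overlap, $\mathcal R_n(\mathcal P(q,\infty))\asymp n^{-1/2}+(n\log n)^{-q/(q+k)}$.*

A finite efficiency bound requires only $\gamma>1$. For $\sqrt n$ estimation, even strict overlap must be accompanied by a tail index at least as large as the number of covariates.

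The ranking of conditional and unconditional effects can also be reversed. Consider the distributions constructed for Theorem 1 when $\mu$ is a multivariate $t$ distribution. The conditional QTE at a fixed $x$ is then a linear combination of two infinitely smooth regression functions, up to a known constant (see Lemma 6). It can be estimated at the rate $n^{-a}$ for every $a<1/2$ (Stone 1980). The exponent for the unconditional QTE is $\vartheta$, which can be arbitrarily small.

The proofs first treat $\psi_1(S)-\psi_0(S)$ for bounded $S$. The same exponents therefore apply to the average effect of an unconfounded treatment on a bounded outcome.

## 4 The Monte Carlo designs of FM

We maintain Assumptions 1 to 3. Three $\chi^2_{(1)}$ covariates have all moments. If the overlap condition holds with some $\gamma>1$, then $\vartheta>1/2$ by (13) below, and Theorem 2 b) applies. The unbounded density at zero is harmless.

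Three independent Cauchy covariates lie exactly on the boundary. Under strict overlap, $E\,\nu(X)^{-a}\asymp(\sum_{i\ge1}i^{-2(1-a)})^3$, so $\vartheta=1/2$.

Now let overlap deteriorate slightly, with $p(1-p)\asymp(1+|x|)^{-\epsilon}$ for some $0<\epsilon<1$. The efficiency bound stays finite. Summing over the cubes along one axis gives $\vartheta\le1/(2+\epsilon)$, so Theorem 1 applies.

If the covariate density is only known to be dominated by the Cauchy density, the $\sqrt n$ rate is lost even under strict overlap.

**Proposition 5 (Cauchy covariates)** *Let $\mathcal Q$ consist of the $P\in\mathcal P$ with $p(1-p)\ge1/M$ and with a covariate density bounded by $M\prod_{i=1}^k(1+x_i^2)^{-1}$. For $M$ sufficiently large,*

$$\mathcal R_n(\mathcal Q)\gtrsim n^{-1/2}(\log n)^{k-5/2}.$$

*In particular, $\sqrt n\,\mathcal R_n(\mathcal Q)\to\infty$ for three or more covariates.*

## 5 Conclusions

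Above the classical smoothness threshold, one index of the design determines the best exponent for the unconditional QTE. It combines the tails of the covariates with those of the propensity score, and it can be below one half when the efficiency bound is finite.

The index refers to the coordinates in which smoothness is uniform. Taking logarithms of heavy-tailed covariates can raise it, but then Assumption 2 requires the regression functions to flatten in the tails. Theorem 1 shows that this is a substantive restriction.

We have not treated $\alpha+\beta\le k/2$. Nor do we decide whether the $\sqrt n$ rate is attainable at a given design with $\vartheta=1/2$ and $E\,\nu(X)^{-1/2}=\infty$, beyond the classes in Theorem 4 and Proposition 5.

## A Appendix (Proof of theorems)

Let $B^*$ be the union of $B$ and its $3^k-1$ neighbours, and let $\mu_z(B)=\Pr(X\in B,Z=z)$. By Assumption 2 i), each $p_z$ varies by a bounded factor on $B^*$. Since $1/p_z=1+e^{\pm\ell}$, every cube with $\mu(B)>0$ satisfies

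$$\|1/p_z\|_{\alpha,B}\lesssim\frac{\mu(B)}{\mu_z(B)},\qquad\nu(B)\le\mu_z(B),\qquad\mu_0(B)\mu_1(B)\asymp\mu(B)\nu(B).\tag{4}$$

Sums over cubes omit those with $\mu(B)=0$.

### A.1 Proof of Theorem 1

All lower bounds use the following reduction. Put $\kappa=\min(\tau,1-\tau)/2$.

**Lemma 6** *Let $H\in\{-1,1\}$ satisfy $E[H|X,Z=z]=b_z(X)$ with $|b_z|\le1/4$, and let $0<p<1$. A fixed random mechanism generates $(Y,D)$ from $(Z,H)$ so that $(Y,D,Z,X)$ has the distribution of a model satisfying Assumptions 1 and 3, with*

$$\Delta=-\kappa\Psi,\qquad\Psi=\int(b_1-b_0)\,d\mu.$$

*The conditional QTE is $-\kappa\{b_1(x)-b_0(x)\}$. Each function in Assumption 2 ii) has the form $c_1+c_2b_z$ with $|c_1|,|c_2|\le1$.*

*Proof.* Let $g=1_{[0,\kappa]}-1_{[1-\kappa,1]}$. With probability $1/2$, set $D=Z$ and draw $Y$ uniformly on $[0,1]$. Otherwise set $D=1$ and draw $Y$ from the density $1+Hg$ on $[0,1]$.

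The same distribution of observables arises from the following model, in which types and potential outcomes are independent of $Z$ given $X$. Half of the individuals are always treated, and their $Y^1$ has density $1+b_0(X)g$. The other half are compliers, and their $Y^1$ has density $1+\{b_1(X)-b_0(X)\}g\ge1/2$. For everyone, $Y^0$ is uniform.

Thus $P_c=1/2$, $Q_0=\tau$ and $F_1(y)=y+\kappa\Psi$ on $[\kappa,1-\kappa]$. This gives $Q_1=\tau-\kappa\Psi$. The same calculation applies conditionally on $X$. ∎

It therefore suffices to bound the error of randomized estimators of $\Psi$ based on $(X,Z,H)$. Fix $a'\in(\vartheta,a)$. In the rest of this proof, $\nu$ refers to $(\mu,p^\circ)$, and constants may also depend on $a'$ and $\varepsilon$.

*Step 1: Choice of cubes.* Let $h_B=\nu(B)^{1-a'}/\{p^\circ(x_B)(1-p^\circ(x_B))\}$. Then $h_B\asymp\mu(B)\nu(B)^{-a'}$, so $\sum_Bh_B=\infty$.

Call $B$ *good* if $\nu(B^*)\le K_0\nu(B)$. A cube that is not good has a neighbour $B'$ with $\nu(B')>3^{-k}K_0\nu(B)$. For a large constant $K_0$, this implies $\nu(B')\ge2\nu(B)$ and $h_{B'}\ge2h_B$.

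Since $\nu\le1$, repeated moves of this kind end at a good cube. A given good cube is reached in $i$ moves from at most $(2i+1)^k$ cubes. Hence

$$\sum_Bh_B\le\sum_{i\ge0}(2i+1)^k2^{-i}\sum_{B\text{ good}}h_B,$$

and the sum over good cubes diverges. It still diverges over the good cubes whose corners lie in some residue class modulo 3. We keep only those cubes. Their sets $B^*$ are disjoint, and they satisfy $\mu(B^*)\lesssim\mu(B)$.

Let $\mathcal C_j$ be the finite family of these cubes with $2^{-j-1}<\nu(B^*)\le2^{-j}$, and put $\bar\mu_j=\sum_{B\in\mathcal C_j}\mu(B)$. Then $\sum_j\bar\mu_j2^{ja'}=\infty$. So the set

$$\mathcal J=\{j\ge1:\bar\mu_j\ge j^{-2}2^{-ja'}\}$$

is infinite.

*Step 2: Perturbations.* Let the functions $\phi_B$ be translates of one $C^\infty$ function with values in $[0,1]$, such that $\phi_B=1$ on $B$ and $\phi_B$ is supported in the interior of $B^*$. Choose $z_B$ with $p^\circ_{z_B}(x_B)\le1/2$, so that $p^\circ_{1-z_B}\ge c$ on $B^*$.

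Fix a small $\delta>0$. For $t_B\in[0,\delta]$ and $\rho_B=\pm1$, set on $B^*$

$$p_{z_B}=p^\circ_{z_B}(1+t_B\phi_B),\qquad b_{z_B}=(2z_B-1)\frac{\rho_B\delta\phi_B}{1+t_B\phi_B},\qquad b_{1-z_B}=0.$$

Outside the perturbed sets, let $p=p^\circ$ and $b_0=b_1=0$. On $B^*$,

$$\pm(\ell-\ell^\circ)=\log(1+t_B\phi_B)-\log\big(1-t_B\phi_B\,p^\circ_{z_B}/p^\circ_{1-z_B}\big).$$

The odds in the last term are bounded on $B^*$ and are as smooth as $\ell^\circ$. By this formula and Lemma 6, properties i) to iii) hold for all parameter values if $\delta$ is small. The contribution of $B$ to $\Psi$ is $\rho_Bv_B(t_B)$, where

$$v_B(t)=\delta\int\frac{\phi_B}{1+t\phi_B}\,d\mu.$$

Given $X=x\in B^*$, and dropping the subscripts on $t,\rho,\phi$, the probabilities of $(Z,H)=(z_B,h)$ and $(Z,H)=(1-z_B,h)$ are

$$\tfrac12p^\circ_{z_B}(1-\delta\phi)+\tfrac12p^\circ_{z_B}\phi\,\{t+\delta+h(2z_B-1)\rho\delta\},$$

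$$\tfrac12\{1-p^\circ_{z_B}(1+\delta\phi)\}+\tfrac12p^\circ_{z_B}\phi\,(\delta-t).$$

All four summands are nonnegative. The first summand in each line is free of parameters. Call an observation *$B$-marked* if it comes from a second summand. This happens with probability

$$\pi_B=2\delta\int p^\circ_{z_B}\phi_B\,d\mu\le\nu(B^*),$$

which does not depend on $(t_B,\rho_B)$. The density of a $B$-marked observation is affine in $(t_B,\rho_B)$. We may reveal the marks to the statistician.

*Step 3: The prior.* For $j\in\mathcal J$ let

$$n_j=\lfloor2^{j-\sqrt j}\rfloor,\qquad L=\lceil2\sqrt j\rceil+1,\qquad\omega=(\delta/11)^L.$$

Draw independent fair signs $\sigma_j$. All draws below are independent across $j$. Let $\Psi_j$ be the contribution of $\mathcal C_j$ to $\Psi$.

Fix the parameters outside $\mathcal C_j$. Let $TV_j$ be the total variation distance between the distributions of $n_j$ observations under $\sigma_j=1$ and $\sigma_j=-1$. With a small constant $c_0$, there are two cases.

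*Case 1: some $B\in\mathcal C_j$ has $\mu(B)>c_0\omega^2\bar\mu_j$.* Perturb only this cube of $\mathcal C_j$, with $t_B=0$ and $\rho_B=\sigma_j$. Then $\sigma_j\Psi_j\ge\delta c_0\omega^2\bar\mu_j$ and $TV_j\le n_j\pi_B\le2^{-\sqrt j}$.

*Case 2: there is no such cube.* For each $B\in\mathcal C_j$ draw an independent $J_B\sim\mathrm{Binomial}(L,1/2)$, and put $t_B=\delta J_B/L$ and $\rho_B=\sigma_j(-1)^{J_B}$.

The joint density of fewer than $L$ $B$-marked observations has the form $\Pi_1(t_B)+\rho_B\Pi_2(t_B)$, with polynomials of degree less than $L$. The prior mean of the second term is a multiple of an $L$-th finite difference of $\Pi_2$, so it is zero. The two sample distributions therefore coincide unless some cube has at least $L$ marked observations. Hence

$$TV_j\le\sum_{B\in\mathcal C_j}(n_j\pi_B)^L\le n_j2^{-\sqrt j(L-1)}\le2^{-j}.$$

For $x\ge0$, partial fractions give

$$E\frac{(-1)^{J_B}}{1+xJ_B}=\frac{2^{-L}L!\,x^L}{\prod_{i=1}^L(1+ix)}.$$

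Take $x=\delta\phi_B/L$. The right side is nonnegative everywhere, and on $B$ it is at least $(\delta/4e)^L\ge\omega$. Therefore

$$E[\sigma_j\Psi_j]\ge\delta\omega\bar\mu_j,\qquad Var(\sigma_j\Psi_j)\le\delta^2\sum_{B\in\mathcal C_j}\mu(B^*)^2\lesssim c_0(\delta\omega\bar\mu_j)^2.$$

For small $c_0$, Chebyshev's inequality gives $\sigma_j\Psi_j\ge\delta\omega\bar\mu_j/2$ with probability at least $9/10$.

*Step 4: Conclusion.* In both cases $TV_j\to0$, uniformly in the other parameters. Moreover, with probability at least $9/10$,

$$\sigma_j\Psi_j\ge c\,\omega^2\bar\mu_j\ge2^{-ja'-O(\sqrt j)}\ge n_j^{-a}/\kappa$$

for large $j\in\mathcal J$.

Let $\tilde\Psi=-\tilde\Delta_{n_j}/\kappa$. Given the parameters outside $\mathcal C_j$, the sign of $\tilde\Psi-(\Psi-\Psi_j)$ is a test of $\sigma_j$. It errs with probability at least $(1-TV_j)/2$. If it errs and the last display holds, then $|\tilde\Delta_{n_j}-\Delta|\ge n_j^{-a}$.

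The prior mean of $P(|\tilde\Delta_{n_j}-\Delta|\ge n_j^{-a})$ is thus at least $1/3$ for large $j\in\mathcal J$. The prior does not depend on the sample size. By the reverse Fatou lemma, the prior mean of the upper limit of these probabilities is also at least $1/3$. Some $P$ therefore has an upper limit of at least $1/3$. ∎

### A.2 Proof of Theorem 2

Fix $z$ and a variable $S$ with $|S|\le1$ whose regression $m(x)=E[S|X=x,Z=z]$ satisfies $\sup_B\|m\|_{\beta,B}\le2M$. Every $S_{d,y}$ qualifies, and all bounds below are uniform in such $S$. Write $\psi=\psi_z(S)$, $w=1/p_z$ and $1_t=1(Z_t=z)$. By Assumption 2 we can choose

$$0<s_1<\min(\alpha/k,1/2),\qquad0<s_2<\min(\beta/k,1/2),\qquad s:=s_1+s_2>1/2.$$

For Theorem 4 we need a weighted version of (3). Let $n=Lb$ with integers $L,b$, and let $T_L$ be the Chebyshev polynomial. Write

$$\frac{1-T_L(2v-1)}{2L^2(1-v)}=\sum_{l<L}\zeta_lv^l,\qquad c_t=\zeta_{\lfloor t/b\rfloor}/b,\qquad\hat\psi^L=\sum_{t=1}^nc_{t-1}\hat m_{t-1}(X_t).$$

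Then $\sum_{t<n}c_t=1$, and $L=1$ gives (3). The absolute coefficients of $T_L(2v-1)$ sum to $T_L(3)\le6^L$. Each $\zeta_l$ is a partial sum of the coefficients of the numerator, divided by $2L^2$. Hence $L\sum_l|\zeta_l|\le12^L$.

Using $|T_L|\le1$ and $|T_L'|\le L^2$ on $[-1,1]$, we obtain for $0\le\lambda\le1$

$$0\le R(\lambda):=\sum_{t<n}c_t(1-\lambda)^t=\frac{1-T_L(2(1-\lambda)^b-1)}{2L^2b\lambda}\le\min\Big(1,\frac1{Ln\lambda}\Big)\le\frac2{1+Ln\lambda}.\tag{5}$$

**Lemma 7** *Uniformly over $\mathcal P$ and $L$,*

$$\{E(\hat\psi^L-\psi)^2\}^{1/2}\lesssim E\big[(1+Ln\nu(X))^{-s}\big]+12^L\Big\{\frac1n+\sum_B\frac{\mu(B)^2}{1+n\nu(B)}\Big\}^{1/2}.$$

*Proof.* The recursion acts separately on each cube. Fix $B$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(B,\mu_z)$. Then $\int_Bf\,d\mu=\langle w,f\rangle$.

On $B$ write $\eta_BK(x,\tilde x)=\Phi(x)'\Phi(\tilde x)$. Here $\Phi(x)\in\ell^2$ has one block for each dyadic subcube, and $|\Phi(x)|^2\le\eta_B$. Let $\mathcal K$ be the integral operator of $\eta_BK$ on $L^2(B,\mu_z)$. It is self-adjoint, with spectrum in $[0,\mu_z(B)]$. The ridge regression identity gives

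$$A_N(f):=\langle f,(I+N\mathcal K)^{-1}f\rangle=\min_\theta\big\{\|f-\Phi'\theta\|^2+|\theta|^2/N\big\}.$$

*Step 1: Approximation.* We claim that

$$A_N(m)\lesssim\mu_z(B)\{1+\eta_BN\mu_z(B)\}^{-2s_2},\qquad A_N(w)\lesssim\frac{\mu(B)^2}{\mu_z(B)}\{1+\eta_BN\mu_z(B)\}^{-2s_1}.\tag{6}$$

Consider $m$. If $\eta_BN\mu_z(B)\le1$, take $\theta=0$. Otherwise choose $J\ge0$ with $2^{Jk}\asymp\eta_BN\mu_z(B)$, and choose $\beta'$ with $ks_2<\beta'<\min(\beta,k/2)$.

Let $m^{(j)}$ be the piecewise Taylor polynomial of degree $\lceil\beta'\rceil-1$ on the subcubes of side $2^{-j}$, and let $m^{(-1)}=0$. Then $\sup_B|m-m^{(j)}|\lesssim2^{-j\beta'}$. By equivalence of norms on polynomials, the coefficients of $m^{(j)}-m^{(j-1)}$ on $u_j$ are $O(2^{-j\beta'})$ in each of the $2^{jk}$ subcubes. Hence $m^{(J)}=\Phi'\theta$ with

$$\eta_B|\theta|^2\lesssim\sum_{j\le J}(j+2)^22^{j(k-2\beta')}\lesssim2^{Jk(1-2s_2)}.$$

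This proves the first bound. The second follows in the same way from (4). Consequently

$$\{A_N(w)A_N(m)\}^{1/2}\lesssim e_B(N):=\mu(B)\{1+\eta_BN\nu(B)\}^{-s}.$$

There are $O((\log n)^{k/2})$ cubes with $\eta_B<1$. On them $\nu(B)\ge\mu(B)e^{-C\sqrt{\log n}}$, by Assumption 2 i). Thus, uniformly over $\mathcal P$,

$$\sum_{B:\eta_B<1}e_B(n)\le n^{-s+o(1)}=o(n^{-1/2}).\tag{7}$$

*Step 2: Errors of the recursion.* By linearity, $\hat m_t=\bar m_t+\tilde m_t$, where $\bar m_t$ uses the outcomes $m(X_i)$ and $\tilde m_t$ uses $S_i-m(X_i)$. Put $\Phi_t=1_t1(X_t\in B)\Phi(X_t)$.

Given all $(X_i,Z_i)$, the coefficient vector of $\tilde m_t$ has mean zero. Its covariance operator satisfies

$$\Sigma_t\preceq(I-\Phi_t\Phi_t')\Sigma_{t-1}(I-\Phi_t\Phi_t')+\Phi_t\Phi_t'.$$

Since $(I-\Phi_t\Phi_t')^2+\Phi_t\Phi_t'\preceq I$, induction gives $\Sigma_t\preceq I$. Hence

$$E\,\tilde m_t(x)^2\le\eta_B\qquad\text{for all }x\in B.\tag{8}$$

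Next write $\bar m_t=\Phi'\theta_t$ and fix any $\theta$. Let $\epsilon_t$ and $\varrho_t$ be $(\bar m_{t-1}-m)(X_t)$ and $(m-\Phi'\theta)(X_t)$, each multiplied by $1_t1(X_t\in B)$. Then $\theta_t=\theta_{t-1}-\epsilon_t\Phi_t$, and

$$|\theta_t-\theta|^2-|\theta_{t-1}-\theta|^2\le-2\epsilon_t(\epsilon_t+\varrho_t)+\epsilon_t^2\le-\epsilon_t^2/2+2\varrho_t^2.$$

Sum over $t$, take expectations and minimize over $\theta$. This gives

$$\frac1n\sum_{t<n}E\|\bar m_t-m\|^2\le4A_n(m).\tag{9}$$

*Step 3: Bias.* Let $\xi_t$ be the increment of $\hat m_t$ minus its conditional mean given the past. Then

$$\hat m_t-m=(I-\mathcal K)(\hat m_{t-1}-m)+\xi_t.$$

So $E\hat m_t-m=-(I-\mathcal K)^tm$, and cube $B$ contributes $-\langle w,R(\mathcal K)m\rangle$ to the bias. By (5) and the Cauchy–Schwarz inequality,

$$|E\hat\psi^L-\psi|\le2\sum_B\{A_{Ln}(w)A_{Ln}(m)\}^{1/2}\lesssim\sum_Be_B(Ln).\tag{10}$$

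By (7), this is at most a constant times $E[(1+Ln\nu(X))^{-s}]+n^{-1/2}$.

*Step 4: Variance.* On $B$ define

$$w_j=\sum_{i<j}\mathcal K(I-\mathcal K)^iw=w-(I-\mathcal K)^jw,\qquad g_t=n\sum_{j=t}^{n-1}c_j(w_{j-t+1}-w_{j-t}).$$

Insert $\hat m_j-E\hat m_j=\sum_{t\le j}(I-\mathcal K)^{j-t}\xi_t$ into $\sum_jc_j\langle w,\hat m_j-E\hat m_j\rangle$, and move the operators onto $w$. With $E_{t-1}$ denoting expectation given the past, this yields

$$n(\hat\psi^L-E\hat\psi^L)=\sum_{t=1}^n(V_t-E_{t-1}V_t),\tag{11}$$

$$V_t=nc_{t-1}\hat m_{t-1}(X_t)+1_t\,g_t(X_t)\{S_t-\hat m_{t-1}(X_t)\}.$$

Summation over cubes is justified because, for fixed $n$, $\hat m_t$ and $g_t$ are bounded uniformly in $B$. For $g_t$ this follows from $|\mathcal Kw|\le1$.

For $j\le n$ we have $1-(1-\lambda)^j\le\min(1,n\lambda)$. Also $|\mathcal Kf(x)|^2\le\langle f,\mathcal Kf\rangle$ for every $f$, since $|\Phi|\le1$. Together with $\min(1,n\lambda)^2/\lambda\le2n/(1+n\lambda)$, these facts give

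$$\|w_j\|^2\le\min\{1,n\mu_z(B)\}\|w\|^2\lesssim\frac{n\mu(B)^2}{1+n\nu(B)},\qquad\sup_Bw_j^2\le2nA_n(w).\tag{12}$$

The $c_j$ are constant on $L$ blocks. Hence $g_t$ is a combination of the $w_j$ whose absolute coefficients sum to at most $2\cdot12^L$. Also $|nc_t|\le12^L$. By (4), (6), (8), (9) and (12),

$$\frac1n\sum_tE[V_t^2\,1(X_t\in B)]\lesssim144^L\Big\{\mu(B)+\frac{n\mu(B)^2}{1+n\nu(B)}+n\,e_B(n)^2\Big\}.$$

The three terms come from $\int_B\hat m_{t-1}^2d\mu$, from $g_t(S-m-\tilde m_{t-1})$, and from $g_t(\bar m_{t-1}-m)$. If $\eta_B=1$, the third term is at most the second, because $2s>1$. The remaining cubes are covered by (7). Summing over $B$ and using the orthogonality of the terms in (11) proves the lemma. ∎

**Part a).** Take $L=1$. Since $s>1/2$ and an $\ell^2$ norm is at most the $\ell^1$ norm, Lemma 7 and (2) give

$$\delta_n:=\sup_{d,y}\{E(\hat G_d(y)-G_d(y))^2\}^{1/2}\lesssim r_n.$$

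We have $\hat Q_d-Q_d=\int_0^1[1\{\hat G_d(y)<0\}-1\{y<Q_d\}]\,dy$. For $y\ne Q_d$, the integrand vanishes unless $|\hat G_d(y)-G_d(y)|\ge|G_d(y)|\ge|y-Q_d|/M^2$. Hence

$$E|\hat Q_d-Q_d|\le\int\min\{1,M^4\delta_n^2/(y-Q_d)^2\}\,dy\le4M^2\delta_n.$$

This last inequality holds for every $L$.

**Part b).** Put $\Omega_B=\mu(B)^2/\nu(B)$. Then $\sum_B\Omega_B\le\{E\,\nu(X)^{-1/2}\}^2<\infty$. By (4), $E[1/p_z(X)]<\infty$, and so $\mathcal V<\infty$.

If $\eta_B=1$, then $\sqrt n\,e_B(n)\le\mu(B)\nu(B)^{-1/2}\{1+n\nu(B)\}^{1/2-s}$. Dominated convergence and (7) give $\sum_Be_B(n)=o(n^{-1/2})$. By (10), the bias is $o(n^{-1/2})$.

For $L=1$ we have $g_t=w_{n-t}$. Let $V_t^*=m(X_t)+1_tw(X_t)\{S_t-m(X_t)\}$. With all functions evaluated at $X_t$,

$$V_t-V_t^*=(1-1_tw_{n-t})(\hat m_{t-1}-m)+1_t(w_{n-t}-w)(S_t-m).$$

Since $(1-\lambda)^{2j}\le1/(1+j\lambda)$, we have $\|w_j-w\|^2\le A_j(w)$. By (8), (9) and (12),

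$$\frac1n\sum_tE[(V_t-V_t^*)^21(X_t\in B)]\lesssim\eta_B\Omega_B+\frac{\mu(B)}{\mu_z(B)}A_n(m)+\frac1n\sum_{j<n}A_j(w)+n\,e_B(n)^2.$$

By (6), each of the first three terms is $O(\Omega_B)$. Each also tends to zero for fixed $B$, because eventually $\eta_B=1/\log n$. The last term sums over $B$ to $o(1)$. Dominated convergence and (11) now give

$$\sup_yE\Big[\hat G_d(y)-\frac1n\sum_i\chi_{d,i}(y)\Big]^2=o(1/n).$$

The map $y\mapsto\chi_d(y)$ is continuous in $L^2$ at $Q_d$, because $\Pr(Y=Q_d)=0$ and $1/p_z(X)$ is integrable. Let $W_n=n^{-1/2}\sum_i\chi_{d,i}(Q_d)$ and $\dot G=P_cF_d'(Q_d)>0$. For each fixed $t$,

$$\sqrt n\,\hat G_d(Q_d+t/\sqrt n)=W_n+\dot Gt+o_P(1).$$

Since $W_n$ has a centred normal limit, for $t\ne0$ the indicators $1\{\hat G_d(Q_d+t/\sqrt n)<0\}$ and $1\{W_n+\dot Gt<0\}$ agree with probability tending to one. Each differs from $1\{t<0\}$ with probability at most $\min(1,C/t^2)$, the first on the range where $Q_d+t/\sqrt n\in[0,1]$. Dominated convergence gives

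$$\sqrt n(\hat Q_d-Q_d)=\int[1\{W_n+\dot Gt<0\}-1\{t<0\}]\,dt+o_P(1)=-W_n/\dot G+o_P(1).$$

Subtracting the two expansions proves b).

**Part c).** Given $X_i\in B$ and $Z_i=z$, the count $N_i$ is $\mathrm{Binomial}(n-1,\mu_{1-z}(B))$. The conditional mean of $(1+N_i)^{-1}$ is therefore at most $\min\{1,1/(n\nu(B))\}$. Jensen's inequality gives $E\hat r_n\lesssim r_n$.

Let $U_i=(1+n\nu(X_i))^{-1/2}$, with sample mean $\bar U$. By the Cauchy–Schwarz inequality,

$$\bar U^2\le\hat r_n\,\Xi,\qquad\Xi=\frac1n\sum_iU_i^2(1+N_i)^{1/2}.$$

By (4), $\mu_z(B)^2\{1+n\mu_{1-z}(B)\}\lesssim\mu(B)^2\{1+n\nu(B)\}$. Hence

$$E\,\Xi\le\sum_{B,z}\frac{\mu_z(B)\{1+n\mu_{1-z}(B)\}^{1/2}}{1+n\nu(B)}\lesssim r_n.$$

Moreover, $P(\bar U<r_n/2)\le4/(nr_n)\lesssim n^{-1/2}$. Markov's inequality applied to $\Xi$ then gives $P(\hat r_n<t^{-1/2}r_n)\lesssim t^{-1/2}+n^{-1/2}$. By part a), $P(|\hat\Delta-\Delta|>t^{1/2}r_n)\lesssim t^{-1/2}$. These two bounds prove c). ∎

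### A.3 Proof of Corollary 3

On $\mathcal N$, the function $\nu$ is within a factor $e$ of its value at $(\mu,p^\circ)$. Theorem 2 a) and (2) give risk $O(n^{-a})$ for every $a<\min(1/2,\vartheta)$.

If $\vartheta<1/2$, Theorem 1 with a small $\varepsilon$ excludes every larger exponent. It remains to exclude exponents above $1/2$. In Lemma 6 take $p=p^\circ$, $b_0=0$ and $b_1=\pm n^{-1/2}/4$. The two sample distributions have bounded Kullback–Leibler divergence, and their values of $\Delta$ differ by $\kappa n^{-1/2}/2$. Le Cam's two-point bound gives $\mathcal R_n(\mathcal N)\gtrsim n^{-1/2}$. ∎

### A.4 Proof of Theorem 4

**Upper bounds.** If $\nu(B)\le u$, then $\Pr\{X\in B,\ p(X)(1-p(X))>v\}\le u/v$. Counting the cubes that meet $\{|x|\le r\}$, $r\ge1$, gives

$$\Pr\{\nu(X)\le u\}\lesssim r^{-q}+v^\gamma+r^ku/v.$$

For $u\le1$ choose $r^{-q}=v^\gamma=u^{\vartheta^*}$. If $\gamma=\infty$, take instead $v=1/(2M)$, for which the middle term is absent. In both cases

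$$\Pr\{\nu(X)\le u\}\lesssim u^{\vartheta^*}.\tag{13}$$

Summing over dyadic ranges of $\nu(X)$ gives $E[(1+N\nu(X))^{-b}]\lesssim N^{-a}$ whenever $0<a\le\vartheta^*$ and $a<b$.

If $\vartheta^*<1/2$, this yields $r_n\lesssim n^{-\vartheta^*}$, and Theorem 2 a) applies. If $\vartheta^*\ge1/2$, then $\gamma>1$. The Cauchy–Schwarz inequality gives

$$\sum_B\mu(B)^2/\nu(B)\le E[1/\{p(X)(1-p(X))\}]\lesssim1.$$

Since $s>1/2$, Lemma 7 with $L=1$ then gives the rate $n^{-1/2}$.

For b), it remains to treat $\gamma=\infty$ and $\vartheta^*=q/(q+k)<1/2$. Use $\hat\psi^L$ with $L=\lceil c\log n\rceil$, discarding fewer than $L$ observations. Lemma 7 bounds the risk by a multiple of

$$(Ln)^{-\vartheta^*}+12^Ln^{-1/2}.$$

For small $c$, this is $O((n\log n)^{-\vartheta^*})$.

**Lower bound in a).** Let $\mu$ be the multivariate $t$ distribution with $q$ degrees of freedom, and let $\ell^\circ(x)=\frac q{2\gamma}\log(1+|x|^2)$. Then $\nu(x)\asymp(1+|x|)^{-(k+q+q/\gamma)}$, so the index is $\vartheta^*$. For large $M$, the set $\mathcal N$ of this design lies in $\mathcal P(q,\gamma)$. Corollary 3 excludes larger exponents, and its proof gives $\mathcal R_n\gtrsim n^{-1/2}$.

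**Lower bound in b).** We use the following lemma. Let $U_0$ be the uniform distribution on $[0,1)^k$. Let $U_B$ be the uniform distribution on the central subcube of $B$ of side $1/2$.

**Lemma 8** *Let $\mathcal C$ be a set of $J$ cubes other than $[0,1)^k$, with $(\log n)^3\le J\le n$. Suppose that $\mathcal Q$ contains every $P\in\mathcal P$ with $1/4\le p\le3/4$ and with a covariate distribution of the form*

$$\frac{U_0+\sum_{B\in\mathcal C}a_BU_B}{1+\sum_{B\in\mathcal C}a_B},\qquad0\le a_B\le\frac{\log n}n,\qquad\sum_{B\in\mathcal C}a_B\le\frac J{n\log n}.$$

*Then $\mathcal R_n(\mathcal Q)\gtrsim J/(n\log n)$ for large $n$.*

*Proof.* Put $\Lambda=\log n$, $L=\lceil12\Lambda\rceil$ and $\lambda_*=\Lambda/L^2\asymp1/\log n$. Let $\lambda_0,\dots,\lambda_L$ be the extremal points of $T_L$, mapped affinely to $[\lambda_*,\Lambda]$. Let $\omega_i$ be the values at zero of the corresponding Lagrange polynomials. Then

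$$\sum_i\omega_i=1,\qquad\sum_i\omega_i\lambda_i^r=0\quad(1\le r\le L).$$

The $\omega_i$ alternate in sign, so interpolating $T_L$ gives

$$\Gamma:=\sum_i|\omega_i|=T_L\Big(\frac{\Lambda+\lambda_*}{\Lambda-\lambda_*}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$

For $\sigma=\pm1$ define a prior as follows. With probability $\lambda_*|\omega_i|/(\Gamma\lambda_i)$, let $(\lambda,\rho)=(\lambda_i,\sigma\,\mathrm{sign}\,\omega_i)$. With the remaining probability, let $(\lambda,\rho)=(0,\sigma)$. Then

$$E\lambda=\lambda_*,\qquad E\rho\lambda=\sigma\lambda_*/\Gamma,\qquad E\rho\lambda^r=0\quad(2\le r\le L+1).\tag{14}$$

For each $B\in\mathcal C$ draw an independent copy $(\lambda_B,\rho_B)$ and an independent fair sign $\varsigma_B$. Put $a_B=\lambda_B/(2n)$. Let the functions $\phi_B$ now be translates of a smooth function with values in $[0,1]$, such that $\phi_B$ is supported inside $B$ and equals one on the central subcube. On $B$ set

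$$\Pr(Z=z,H=h\,|\,X=x)=\tfrac14\big[1+\varsigma_B\delta\phi_B(x)\{(2z-1)+\rho_Bh\}\big].$$

Elsewhere let these probabilities be $1/4$. For a small fixed $\delta$, Lemma 6 yields a distribution in $\mathcal P$ with $1/4\le p\le3/4$. On the central subcube, $b_1-b_0=-2\rho_B\delta^2/(1-\delta^2)$. Hence

$$\Psi=-\frac{2\delta^2}{1-\delta^2}\cdot\frac{\sum_B\rho_B\lambda_B}{2n+\sum_B\lambda_B}.$$

Both sums have variance at most $J\lambda_*\Lambda=o((J\lambda_*)^2)$. So, with prior probability tending to one, the distribution belongs to $\mathcal Q$ and $-\sigma\Psi\gtrsim J/(n\log n)$.

Give the statistician a Poisson number of observations, with mean $2n+\sum_B\lambda_B$. Given $\sigma$, the data in different cubes are independent. The count in $B$ is Poisson with mean $\lambda_B$.

After averaging over $\varsigma_B$, the distribution of $r$ observations in $B$ has the form $\Pi_r+\rho_B\tilde\Pi_r$. The signed measure $\tilde\Pi_r$ has total variation norm at most one, and $\tilde\Pi_0=\tilde\Pi_1=0$. Expanding $e^{-\lambda}$ and using (14), the total variation distance between the two mixtures is at most

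$$J\sum_{r\ge2}\frac{|E\rho\,e^{-\lambda}\lambda^r|}{r!}\le J\sum_{l>L+1}\frac{(2\Lambda)^l}{l!}\le n2^{-L}\to0.$$

The Poisson sample contains at least $n$ observations with probability tending to one. Suppose that an estimator had maximal risk $o(J/(n\log n))$ over $\mathcal Q$ along a subsequence. Applied to $n$ randomly chosen observations, its sign would recover $\sigma$ with probability tending to one. This contradicts the last display. ∎

Now take the cubes, other than $[0,1)^k$, that are contained in $\{|x|\le r\}$, where $r=(n\log n)^{1/(k+q)}$. Then $J\asymp r^k$, and their total probability is at most $J/(n\log n)\asymp r^{-q}$. For large $M$, all distributions in Lemma 8 therefore lie in $\mathcal P(q,\infty)$. This gives $\mathcal R_n\gtrsim(n\log n)^{-q/(q+k)}$. ∎

### A.5 Proof of Proposition 5

Apply Lemma 8 to the cubes in the positive orthant, other than $[0,1)^k$, on which $\prod_i(1+x_i^2)\le n/\log n$. The covariate density on these cubes is at most $2^k(\log n)/n$. The bound defining $\mathcal Q$ thus holds for large $M$.

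The number of positive integer vectors $(i_1,\dots,i_k)$ with $i_1\cdots i_k\le t$ has order $t(\log t)^{k-1}$. Hence

$$J\asymp(n/\log n)^{1/2}(\log n)^{k-1},$$

and Lemma 8 gives $\mathcal R_n(\mathcal Q)\gtrsim n^{-1/2}(\log n)^{k-5/2}$. ∎
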